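\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pl}{\mathrm{poly}(\lambda)}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Polylogarithmic redundancy in quasi-linear time for interactive
multi-user Slepian-Wolf exchange and key agreement with generic sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ terminals which observe a known finite memoryless source and
interact over a public broadcast channel. We assume that a single partition of
the terminals attains the minimum in the formula for the secret key capacity,
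which is true for almost every source distribution. For $n$ samples, we build
from polar codes a protocol of complexity $n\,\mathrm{polylog}\,n$ which, with
high probability, (1) makes all samples known to all terminals, and (2)
generates a common key hidden from an observer of the discussion. The
communication in (1) and the key length in (2) are within
$\mathrm{polylog}\,n$ bits of converse bounds valid for protocols of unlimited
complexity. The powers of the logarithm are absolute, while the constant factors
depend on the source and on $m$. For these sources, keys of fixed length attain
the optimal second-order rate in quasi-linear time, and keys of variable length
come within $g$ of capacity on average with blocklength and complexity
$g^{-1}\mathrm{polylog}(1/g)$.
\end{abstract}

\section{Introduction}
Polar codes for channels \cite{ari1} and sources \cite{ari2} approach the
Shannon limit at a cost which is polynomial in the inverse of the gap. This was
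shown for symmetric channels in \cite{GX,HAU}. Liu and Abbe \cite{LA} proved it
for sources with side information, and applied it to key agreement between two
terminals and to the corner points of the $m$-user Slepian-Wolf region. Counted
in bits, these results bound the loss on $n$ samples by $n^{1-\eta}$ for some
$\eta>0$. Large kernels bring the point-to-point loss down to $n^{1/2+\alpha}$
for any $\alpha>0$ \cite{GRY,WD}. Polar codes also achieve the first-order
limits of key generation in some special networks \cite{CBA}, and of interactive
function computation \cite{GB}.

In key agreement the terminals may interact, and if complexity is ignored much
finer results are known. The second-order rates of key agreement and of data
exchange between two terminals were found in \cite{HTW,TVW}. For terminals
observing $X_1,\dots,X_m$, Csisz\'ar and Narayan \cite{CN} showed that an
optimal key is obtained by making $X=(X_1,\dots,X_m)$ known to everyone with as
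little communication as possible, and then hashing. By \cite{CZ}, the resulting
capacity is
\begin{align}\label{cap}
\gamma=\min_{\cP}\frac{\sum_{C\in\cP}H(X_C)-H(X)}{|\cP|-1},
\end{align}
where $\cP$ ranges over the partitions of $[m]$ into at least two \emph{cells}.
Tyagi and Watanabe gave a finite-length converse \cite{TW1} and a protocol with
loss $O(\sqrt{n\log n})$ \cite{TW2}. Their protocol is universal and applies to
every source, but it decodes by exhaustive search.

Call a finite source \emph{generic} if exactly one partition attains
\eqref{cap}. For this partition, let $\Gamma$ be the random variable obtained
from \eqref{cap} on replacing each entropy by the negative log-probability of
the $n$ observed samples, so that $\mathbb{E}\Gamma=n\gamma$. For every generic
source we construct an interactive protocol of complexity
$n\,\mathrm{polylog}\,n$ in which, with high probability, (i) all terminals
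learn all samples, (ii) every cell receives from the others only the information
it lacks, plus $\mathrm{polylog}\,n$ bits, and (iii) a final hashing step gives
a key of $\Gamma-\mathrm{polylog}\,n$ bits. No protocol can produce more than
$\Gamma+O(\log n)$ key bits, except with small probability. Throughout, all
terminals want the key and the eavesdropper sees only the discussion. For three
or more terminals, we know of no earlier polynomial-time scheme with loss
$o(\sqrt n)$ on a set of sources of positive measure.

The loss of a polar code comes from its unpolarized bits. They could be
compressed by someone who knew both these bits and the posteriors of the
decoder. An encoder and a decoder can run the compressor together, with the
secure evaluation method of \cite{GMW,Beaver} and correlated bits distilled from
the source as in \cite{CK,Kilian}. The messages of this evaluation are not
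wasted, because their masks are source data which can be read off later, in the
spirit of bits-back coding \cite{FH}.

The main difficulty appears with three or more cells. By (ii), essentially every
broadcast bit has to be useful to \emph{all} cells other than that of its
sender. A dialogue between two cells has $n/\mathrm{polylog}\,n$ bits, and a
third cell cannot use it. We therefore encrypt each dialogue with parity bits of
earlier samples, which the two cells know and the other cells still need. The
other cells decode backwards in time, recompute the dialogue, and obtain the
parity bits from the ciphertext. A second encryption lets the members of a cell
pool their data at no cost. Besides this, we use a planar version of the
chaining of Hassani and Urbanke \cite{HU}, the tree packing of \cite{NN}, and
the idea of exchanging data inside the cells first \cite{SO,TW2}.

\section{Source Polar Codes with Small Redundancy}\label{sec2}
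\subsection{Conventions}
Logarithms are in base $2$. We write $h(V|W)$ for the random variable
$-\log P_{V|W}(V|W)$. It is nonnegative, obeys the chain rule, and adds over
independent samples.

We fix an integer $\lambda\ge\log n$. We may assume that $\lambda$ exceeds any
given constant depending on the source, since this only affects constant
factors. Constants in $O(\cdot)$ may depend on the source, and $\pl$ stands for
$O(\lambda^{\mu})$ with an absolute constant $\mu$. An event is \emph{rare} if
its probability is at most $\pl2^{-2\lambda}$. A union of $\pl$ rare events is
rare.

A procedure on $s$ samples is \emph{efficient} if it is deterministic and uses
$\pl$ rounds and $(s+1)\pl$ operations, code construction included. As is usual
for successive cancellation, operations on real numbers have unit cost. The
rounds follow a fixed schedule, and each message is preceded by its length.
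These headers cost $\pl$ bits in all and make the set of transcripts
prefix-free. A terminal which cannot carry out a step sends empty messages.
Rare events always refer to the intended run, in which decoded values are
replaced by true ones. Outside their union, the actual run equals the intended
run by induction on time.

\subsection{Two-Sided Polarization}
For binary $V$ let
$Z(V|W)=2\sum_w\sqrt{P_{VW}(0,w)P_{VW}(1,w)}$. Since
$4p(1-p)\le H(\mathrm{Ber}(p))\le2\sqrt{p(1-p)}$, we have
$Z^2\le H(V|W)\le Z$. Let $U^N$ be the polar transform of $V^N$, where
$N=2^\nu$, and put $Z_i=Z(U_i|U^{i-1},W^N)$.

We use three facts from \cite[Lemmas 1, 2 and Proposition 3]{LA}; see also
\cite{GX}. First, one polarization step gives
\begin{align}\label{evol}
Z^+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z^-\le 2Z-Z^2 .
\end{align}
Second, after $t$ random steps $\mathbb{E}\sqrt{Z(1-Z)}\le\Lambda^t/2$, with an
absolute constant $\Lambda<1$. Third, degradation to $2K+1$ bins computes, for
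each entropy $H$ at depth $t$, an estimate $\hat H\in[H,H+t2^t/K]$, in time
polynomial in $2^t$, $K$ and $|\mathcal W|$. The next lemma applies the
two-stage argument of \cite{AT,GX} at both ends of the interval.

\begin{lemma}\label{lpolar}
There is an absolute $\eta>0$ such that, for all large $N$ and every finite
source $(V,W)$ with $V$ binary, one can find in time
$\mathrm{poly}(N,|\mathcal W|)$ a partition $[N]=\cU\cup\cD\cup\cI$ with
\begin{gather*}
1-Z_i^2\le2^{-N^\eta}\ \ (i\in\cU),\qquad Z_i\le2^{-N^\eta}\ \ (i\in\cD),\\
|\cI|\le N^{1-\eta},\qquad \big||\cU|-NH(V|W)\big|\le2N^{1-\eta}.
\end{gather*}
\end{lemma}
\begin{proof}
Write $\nu=t+t'$ with $t'=\lfloor\beta\nu\rfloor$, where the constant $\beta>0$
is so small that $4\Lambda^{t/2}\le2^{-t'-1}$ for large $\nu$. Estimate the
entropies at depth $t$ to within $\Lambda^t$. Call a node \emph{low} if
$\hat H\le2\Lambda^t$ and \emph{high} if $\hat H\ge1-\Lambda^t$. A node which is
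neither has $\Lambda^t<\min\{Z,1-Z^2\}\le4Z(1-Z)$. By Markov's inequality, such
nodes form a fraction at most $\Lambda^{t/2}$.

At a low node, $Z\le\sqrt{2\Lambda^t}\le2^{-t'-1}$. Consider $\log(1/Z)$ minus
the number of remaining steps. This quantity starts at $1$ or more. By
\eqref{evol} it never decreases, and each `$+$' step at least doubles it. Let
$\cD$ consist of the leaves reached from a low node with at least $t'/4$ such
steps. They have $\log(1/Z_i)\ge2^{t'/4}$.

At a high node, $1-Z^2\le4\Lambda^t\le2^{-t'-1}$. By \eqref{evol},
$1-(Z^-)^2\le(1-Z^2)^2$ and $1-(Z^+)^2\le2(1-Z^2)$. So the same argument, with
the signs exchanged, defines $\cU$.

Hoeffding's inequality gives $|\cI|/N\le\Lambda^{t/2}+e^{-t'/8}$. The first
three bounds follow for small $\eta$. The last one follows from them and from
$\sum_iH(U_i|U^{i-1},W^N)=NH(V|W)$.
\end{proof}

\subsection{Compressing the Unpolarized Bits}
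We need the Shannon-Fano-Elias code in a form which has small circuits. Put
$w=\lambda+2$. Represent a distribution $q$ on $\{0,1\}$ by the positive
integers $f(0)=1+\lfloor(2^w-2)q(0)\rfloor$ and $f(1)=2^w-f(0)$. Then
$f(u)\ge(2^w-2)q(u)$ for both values of $u$.

\begin{lemma}\label{lint}
Let $B\le2^\lambda$. Given distributions $q_1,\dots,q_B$, any bits
$u_1,\dots,u_B$ can be encoded in at most $3-\sum_j\log q_j(u_j)$ bits, and
decoded efficiently from the codeword and the $q_j$. The codeword and its length
are computed from the $u_j$ and $f_j$ by an efficiently constructible Boolean
circuit of size $B\lambda^{\mu_0}$ and depth $\lambda^{\mu_0}$, where $\mu_0$ is
absolute.
\end{lemma}
\begin{proof}
We attach to the string an integer interval $[A,A+D)\subset[0,2^{wB})$. For a
single bit, $(A,D)$ is $(0,f(0))$ or $(f(0),f(1))$. If the two halves of a
string have parameters $(A',D')$ and $(A'',D'')$, and the second half has $B''$
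bits, put
\begin{align*}
A=2^{wB''}A'+D'A'',\qquad D=D'D''.
\end{align*}
The interval contains a multiple $z$ of $2^{\lfloor\log D\rfloor}$. The codeword
consists of the leading $wB-\lfloor\log D\rfloor$ of the $wB$ digits of the
least such $z$. As $D=\prod_jf_j(u_j)$, its length is as stated.

To decode, recover the first half from $\lfloor z/2^{wB''}\rfloor\in[A',A'+D')$,
and then the second half from
$\lfloor(z-2^{wB''}A')/D'\rfloor\in[A'',A''+D'')$. The recursion has
$O(\lambda)$ layers, each acting on integers with $O(wB)$ digits in total. Fast
integer arithmetic, and in particular multiplication circuits of quasi-linear
size and polylogarithmic depth \cite{SS}, gives the complexity bounds.
\end{proof}

From now on, $N$ is the least power of two with $N^\eta\ge2\lambda^{\mu_0+6}$.
Thus $N=\pl$. This is where the polynomial speed of polarization is essential.

\begin{lemma}\label{lEM}
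Let $V$ take $O(1)$ values, let $W$ take $\pl$ values, and let
$s\le2^\lambda$. There are efficiently computable strings $E=E(V^s)$,
$E^+=E^+(V^s)$ and $M=M(V^s,W^s)$ with the following properties. The lengths of
$E$ and $E^+$ are fixed, and differ from $sH(V|W)$ by at most
$O(s/\lambda^2)+\pl$. Outside a rare event, $V^s$ can be recovered efficiently
from $(W^s,E^+)$, and also from $(W^s,E,M)$, and
\begin{align}\label{EM}
|E|+|M|\le h(V^s|W^s)+\pl .
\end{align}
\end{lemma}
\begin{proof}
We may assume that $V$ is binary. Otherwise treat its binary digits in turn, with
the earlier digits added to the side information, as in \cite{LA}.

Transform $B=\lfloor s/N\rfloor$ words of length $N$, and put the remaining bits
of $V^s$ in both $E^+$ and $M$. The string $E$ lists the transformed bits with
index in $\cU$, and $E^+$ those with index in $\cU\cup\cI$. For each $i\in\cI$,
the string $M$ contains the codeword of Lemma~\ref{lint}, with its length, for
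the $B$ bits $U_i$ and their posteriors given $(U^{i-1},W^N)$.

The decoder runs successive cancellation on the $B$ words in parallel, so it
knows these posteriors when it reaches index $i$. For $i\in\cD$ it takes the
more likely value. The probability of any error is at most $s2^{-N^\eta}$.

For $i\in\cU$, the posterior $q$ satisfies
$\mathbb{E}(q(0)-q(1))^2\le1-Z_i^2$ by Jensen's inequality. Hence, outside a
rare event, all these posteriors are at most $\frac12+2^{-\lambda}$. In that
case the terms $h(U_i|U^{i-1},W^N)$ with $i\in\cU$ add up, over all words, to at
least $|E|-3$. The terms with $i\in\cI$ add up to at least $|M|-\pl$. The chain
rule gives \eqref{EM}.
\end{proof}

\subsection{Compression by Two Parties}
Computing $M$ requires both $V^s$ and $W^s$. The next result replaces $M$ by a
dialogue. The feedback in this dialogue is not negligible, but it doubles as a
nearly optimal description of a part of $W^s$.

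\begin{proposition}\label{ptwo}
Fix a finite source $(V,W)$ and let $s\le2^\lambda$. Let $J$ consist of the
first $\lfloor s/\lambda^2\rfloor$ sample indices, let $J'$ be the rest, and let
$E=E(V_{J'})$. Suppose that a sender holds $V^s$ and a receiver holds $W^s$ and
$E$. There is an efficient protocol such that, outside a rare event:
\begin{enumerate}
\item[(a)] the receiver learns $V^s$, and the sender transmits at most
$h(V^s|W^s)-|E|+\pl$ bits;
\item[(b)] the receiver transmits at most $h(W_J|V_J)+\pl$ bits, and the sender
can compute $W_J$ efficiently if it is later given $W_{J'}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

In the next two sections, $V$ and $W$ are tuples of coordinates of $X$. Fix an
integer $b_0=\pl$ which exceeds $\lambda^4$, and also exceeds $\lambda^2$ times
each of the $\pl$ terms of Lemma~\ref{lEM} and Proposition~\ref{ptwo} for these
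finitely many sources.

\section{Extension to Several Decoders}\label{sec3}
\subsection{Time-Sharing}
Suppose that a decoder holds $W$ and wants $(V_a)_{a\in A}$. Each ordering $\pi$
of $A$ gives a corner point, whose coordinate $a$ is the entropy of $V_a$ given
$W$ and the predecessors of $V_a$. If a vector $\rho$ satisfies
\begin{align}\label{SW}
\sum_{a\in S}\rho_a\ge H(V_S|V_{A\setminus S},W)\quad\text{for all }S\subset A,
\end{align}
then it dominates a convex combination of corner points \cite{Edmonds}. If
equality holds for $S=A$, it equals that combination.

\emph{Time-sharing at $\rho$} means cutting the samples into one segment for each
$\pi$, with lengths proportional to the weights, up to rounding. In segment
$\pi$ the $V_a$ are treated in the order $\pi$, each with $W$ and its
predecessors as side information.

\subsection{Chaining on a Grid}
Different decoders need different strings from the same sender. We serve all of
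them with one sum. A \emph{grid} is an array of $\lambda^2$ blocks of $b\ge b_0$
samples each, indexed by $y\in[\lambda]^2$. For $j\in[m]$ put
\begin{align*}
v_j=(j,j^2),\qquad \phi_j(y)=2jy_1-y_2 ,
\end{align*}
and let $\cZ$ be the set of $z\in\mathbb{Z}^2$ such that $z+v_j\in[\lambda]^2$
for all $j$. Then $|\cZ|=\lambda^2-O(\lambda)$. Block $y$ is \emph{covered} for
decoder $j$ if $y-v_j\in\cZ$.

For each sender $a$ and decoder $j\ne a$, let $D_a^j(y)$ be a string of fixed
length computed from the data of $a$ in block $y$. Define the \emph{parities}
\begin{align}\label{parity}
\Pi_a(z)=\bigoplus_{j\ne a}D_a^j(z+v_j),\qquad z\in\cZ,
\end{align}
where shorter strings are padded at the end with zeros.

\begin{lemma}\label{lgrid}
Let $y$ be covered for $j$. From the data of all blocks $y'$ with
$\phi_j(y')<\phi_j(y)$ and the first $|D_a^j|$ bits of $\Pi_a(y-v_j)$, one can
compute $D_a^j(y)$.
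\end{lemma}
\begin{proof}
For $z=y-v_j$ we have $\phi_j(z+v_l)=\phi_j(y)-(j-l)^2$. So all other terms of
\eqref{parity} are known.
\end{proof}

For $C\subset[m]$ with $|C|\ge2$, let $\gamma(C)$ be the quantity \eqref{cap}
for the terminals in $C$. The result of \cite{CZ} states that
\begin{align}\label{CO}
H(X_C)-\gamma(C)=\min\Big\{\sum_{i\in C}r_i:\ \sum_{i\in S}r_i\ge
H(X_S|X_{C\setminus S})\text{ for all }S\subsetneq C\Big\}.
\end{align}
The grid gives a first-order scheme for this rate, which we shall use inside the
cells.

\begin{proposition}\label{pfirst}
On a grid, the members of $C$ can broadcast fixed-length functions of their own
data, of total length at most $\lambda^2b\,(H(X_C)-\gamma(C)+O(1/\lambda))$, from
which each of them recovers $X_C$ outside a rare event. Encoding and decoding are
efficient.
\end{proposition}
\begin{proof}
Let $r$ attain \eqref{CO}. For each $j\in C$, the vector $(r_a)_{a\ne j}$
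satisfies \eqref{SW} with $W=X_j$. Time-share at this vector in every block, and
let $D_a^j(y)$ be the concatenation of the strings $E^+$ of terminal $a$. Its
length is at most $br_a+O(b/\lambda)$. Each terminal broadcasts its parities, and
also its uncompressed data in the $O(\lambda)$ blocks which are not covered for
some decoder. By Lemma~\ref{lgrid}, terminal $j$ can decode the blocks in order
of increasing $\phi_j$.
\end{proof}

\section{Slepian-Wolf Exchange among $m$ Users}\label{sec4}
\subsection{Generic Sources}
Let the source be generic, with optimal partition $\{C_1,\dots,C_k\}$. Put
$Y_a=X_{C_a}$ and
\begin{align}\label{Gamma}
R_a=H(Y_a)-\gamma,\qquad
\Gamma=\frac{\sum_{a=1}^kh(Y_a^n)-h(X^n)}{k-1}.
\end{align}

\begin{remark}
If every alphabet has at least two letters, almost every source is generic.
Indeed, the value of a partition in \eqref{cap} is continuous on the simplex and
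analytic in its interior. If terminals $i$ and $i'$ share a uniform bit and the
others observe constants, this value is positive exactly when the partition
separates $i$ from $i'$. So distinct partitions give distinct analytic functions,
which agree only on a null set. For $m=2$ every source is generic.
\end{remark}

Genericity enters only through the following lemma.

\begin{lemma}\label{lslack}
If $|C_a|\ge2$, then $\gamma(C_a)>\gamma$. For nonempty $S\subsetneq[k]$,
\begin{align}\label{slack}
\sum_{a\in S}R_a\ge H(Y_S|Y_{[k]\setminus S}),
\end{align}
with equality if and only if $|S|=k-1$.
\end{lemma}
\begin{proof}
Refine the optimal partition by an optimal partition of $C_a$. The value of the
result is a weighted average of $\gamma$ and $\gamma(C_a)$, and it exceeds
$\gamma$. This proves the first claim. Next, merge the cells outside $S$ into
one. Inequality \eqref{slack} says that the resulting partition has value at
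least $\gamma$. That partition is the optimal one exactly when $|S|=k-1$.
\end{proof}

Choose one cell $c$ as the \emph{leader}. Decoder $j\in[k]$ will use the rates
$\rho^j=(\rho^j_a)_{a\ne j}$ given by
\begin{align}\label{rates}
\rho_a^j=\begin{cases}
R_a & j=c,\\
R_a+\delta & j\ne c,\ a\ne c,\\
R_c-(k-2)\delta & j\ne c,\ a=c.
\end{cases}
\end{align}
In each case $\sum_{a\ne j}\rho_a^j=H(X|Y_j)$. By Lemma~\ref{lslack} we can fix
$\delta>0$ so small that, for every choice of leader, each $\rho^j$ satisfies
\eqref{SW} with $W=Y_j$, and that
\begin{align}\label{delta}
\gamma(C_a)-\gamma\ge(k+1)\delta\quad\text{whenever }|C_a|\ge2 .
\end{align}
If $k\ge3$, the lemma also shows that every $R_a$ is positive.

\subsection{One Grid with a Leader}
For the moment, regard each cell $a$ as a single party holding $Y_a$. Under
\eqref{rates}, the leader needs fewer parity bits from $a$ than the other
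decoders do. The difference is withheld. Once the leader has decoded, the
withheld bits are known to two cells and needed by all the others.

\begin{lemma}\label{lleader}
On a grid with leader $c$, there are parities $\Pi_a$ depending only on the data
of cell $a$, each split into a \emph{public} part and a \emph{withheld} part of
fixed lengths, and there are efficient dialogues between the leader and each
other cell, such that outside a rare event:
\begin{enumerate}
\item[(a)] Given the public parts of the other cells, the leader learns $X$ on
the grid in the course of the dialogues.
\item[(b)] Given the complete parities of the other cells at any later time, a
cell $j\ne c$ recovers $X$ on the grid efficiently from its own data and its own
dialogue.
\item[(c)] For every cell $j$, the parity bits given to it in (a) or (b) and the
dialogue bits addressed to it number at most $h(X|Y_j)+\pl$, where $h$ is summed
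over the grid.
\item[(d)] The dialogues have $O(\lambda b)$ bits in total.
\item[(e)] The public part of cell $a$ has at least
$\lambda^2b\,(R_a-(k-1)\delta)$ bits. If $k\ge3$, each $a\ne c$ withholds
$\lambda^2b\,(\delta+O(1/\lambda))$ bits. Nothing else is withheld.
\end{enumerate}
\end{lemma}
\begin{proof}
We first define the strings of one block. The leader time-shares at $\rho^c$.
Segment $\pi$ splits into sets $J_\pi$ and $J'_\pi$ as in
Proposition~\ref{ptwo}. Let $E_a^c$ be the concatenation, over the segments, of
the strings $E$ of that proposition for sender $a$. Call
$\bigcup_\pi J'_\pi$ the \emph{main part} of the block. Each $j\ne c$
time-shares at $\rho^j$ on the main part alone. Let $E_a^j$ be the concatenation
of the corresponding strings $E$ of Lemma~\ref{lEM}.

In both cases $|E_a^j|\ge b\rho_a^j-O(b/\lambda^2)$. So we may take $D_a^j$ to be
the prefix of $E_a^j$ of length
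\begin{align*}
\ell_a^j=\max\{0,\lfloor b\rho_a^j-b/\lambda\rfloor\}.
\end{align*}
Form the parities \eqref{parity}. For $a\ne c$, the first $\ell_a^c$ bits of each
$\Pi_a(z)$ are public and the rest are withheld. The parities of the leader are
entirely public. This gives (e). Moreover, for each $z$, every decoder $j$ is
given exactly $\ell_a^j$ bits of $\Pi_a(z)$.

The leader treats the blocks in order of increasing $\phi_c$. In a covered block
it obtains each $D_a^c$ from Lemma~\ref{lgrid}, and cell $a$ sends it the rest of
$E_a^c$. In any other block, cell $a$ sends all of $E_a^c$. Then, in each segment
$\pi$, the leader runs Proposition~\ref{ptwo} as the receiver, with the other
cells as senders in the order $\pi$. This proves (a). By the chain rule, it also
proves (c) for $j=c$.

The leader now knows the whole grid, and can compute the strings $M$ of
Lemma~\ref{lEM} by itself. Fix $j\ne c$, and let $S_\pi$ consist of $c$ and the
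predecessors of $j$ in $\pi$. For each block, the leader sends to $j$:
\begin{itemize}
\item the strings $E_a^j$, omitting the prefixes $D_a^j$ if the block is covered
for $j$, and the strings $M$ which go with them;
\item for each $\pi$, the strings $E$ and $M$ which describe $X$ on $J_\pi$ with
side information $(Y_j,Y_{S_\pi})$.
\end{itemize}
Given the parities, cell $j$ treats the blocks in order of increasing $\phi_j$.
In each block it first decodes the main part. By Proposition~\ref{ptwo}(b), it
can then compute $Y_{S_\pi}$ on $J_\pi$. Finally it decodes $X$ on $J_\pi$. This
proves (b). Up to $\pl$, the numbers of bits it receives for these three steps
are at most
\begin{align*}
h(X|Y_j)\text{ on the main part},\qquad
h(Y_{S_\pi}|Y_j)\text{ on }J_\pi,\qquad
h(X|Y_j,Y_{S_\pi})\text{ on }J_\pi .
\end{align*}
Their sum is $h(X|Y_j)$ on the block, which proves (c) for $j\ne c$.

Since $b\ge\lambda^4$, Hoeffding's inequality shows that, outside a rare event,
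$h(X|Y_j)\le bH(X|Y_j)+b/\lambda$ on every block. In a covered block, the
parities supply $\sum_a\ell_a^j\ge bH(X|Y_j)-O(b/\lambda)$ of the bits received
by $j$, so the dialogues supply $O(b/\lambda)$. Each of the $O(\lambda)$ other
blocks needs $O(b)$ bits. This proves (d).
\end{proof}

\subsection{Releasing Withheld Bits}
Some of the withheld bits will serve as pads. The others are released by tree
packing, as in \cite{NN}. This step also absorbs the random fluctuations in the
lengths of the dialogues.

\begin{lemma}\label{ltree}
Let $k\ge3$. Suppose that each edge of the complete graph on $[k]$ carries a
string known to its two ends, and that the lengths of these strings are within a
factor $1+O(1/\lambda)$ of each other. Then all strings can be made known to all
vertices efficiently, in such a way that for every $j$ the vertices other than
$j$ broadcast at most $O(1)$ bits more than the total length of the strings on
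the edges not containing $j$.
\end{lemma}
\begin{proof}
For two adjacent edges $e$ and $e'$, the vector $1_e-1_{e'}$ is the difference of
the indicator vectors of two spanning trees. Hence these indicator vectors span
the whole edge space. By symmetry, the all-ones vector is a combination of all of
them with positive coefficients. It is therefore interior to the cone they
generate, and the vector of lengths lies in this cone. Rounding the coefficients
down arranges all but $O(1)$ of the bits into spanning trees with one bit on each
edge. The bits left over are broadcast as they are.

In each tree, a vertex of degree $d$ broadcasts the $d-1$ sums of consecutive
bits on its edges. Since the tree is connected, these sums and any one of its
bits determine all its bits. The vertices other than $j$ send
$(k-2)-(\deg j-1)=k-1-\deg j$ bits. This is the number of edges of the tree which
do not contain $j$.
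\end{proof}

\subsection{The Complete Protocol}
We now assemble these ingredients into the main result.

\begin{theorem}\label{tmain}
There is an absolute constant $\mu$ such that for every generic finite source
there is $a_S<\infty$ with the following property. For all $n\ge2$ and all
integers $\lambda\ge\log n$, there is a deterministic broadcast protocol with at
most $a_S\lambda^\mu$ rounds and $a_Sn\lambda^\mu$ operations, construction
included. With probability at least $1-2^{-\lambda-1}$, every terminal recovers
$X^n$ and, for every $j\in[k]$, the terminals outside $C_j$ send at most
\begin{align}\label{percell}
h(X^n|Y_j^n)+a_S\lambda^\mu
\end{align}
bits. In that case the total communication is at most
$h(X^n)-\Gamma+2a_S\lambda^\mu$.
\end{theorem}
\begin{proof}
\emph{Layout.} Fix $\theta\in(0,1]$ with $\theta H(X)\le\delta$. Put $b_1=b_0$
and $b_{u+1}=\lfloor(1+\theta)b_u\rfloor$. A \emph{tower} of height $d$ is a
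sequence of $d$ grids, with block lengths $b_1,\dots,b_d$ and a common leader. A
\emph{level} of height $d$ consists of $k$ such towers, one led by each cell.
Raising the height by one multiplies the number of samples by at most $3$.

Cut the samples into levels as follows. The first level has height $1$. Each
further level has the greatest height which fits in the remaining samples and
exceeds the previous height by at most one. The heights increase for $O(\lambda)$
levels, after which each level takes at least a third of what remains. So there
are $O(\lambda)$ levels and $O(\lambda^2)$ grids, and each level is at most three
times as large as the previous one. When no level fits, the remaining $\pl$
samples are broadcast uncompressed. We exclude the rare events of
Proposition~\ref{pfirst} and Lemma~\ref{lleader} for all grids.

\emph{Phase 1: inside the cells.} Fix a tower and a cell $a$. If $C_a$ is a
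single terminal, it broadcasts its public parts for all grids. Otherwise its
members broadcast their data on grid $1$ uncompressed, and continue inductively.
Once they know $Y_a$ on grid $u$, all of them can compute the public part of
their cell for that grid. If $u<d$, they add the messages of
Proposition~\ref{pfirst} for grid $u+1$ to disjoint portions of this public part,
and broadcast the sums. One member broadcasts the rest of the public part, or all
of it if $u=d$. The messages fit, because by \eqref{delta} their total length is
at most
\begin{align*}
\lambda^2b_{u+1}(R_a-k\delta)\le\lambda^2b_u(R_a-(k-1)\delta).
\end{align*}
The members subtract the public part and learn $Y_a$ on grid $u+1$.

After this phase, all members of a cell have the same knowledge, and one of them
speaks for the cell. Up to $\pl$, the cell has sent as many bits as there are in
its public parts. Another cell can read the public part for grid $d$ at once. It
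can read the one for grid $u<d$ as soon as it knows $X$ on grid $u+1$.

\emph{Phase 2: the leaders.} The levels are treated in order. In each tower, the
dialogues of Lemma~\ref{lleader} are run on the grids $d,d-1,\dots,1$. The leader
can thus read each public part when it needs it, and it learns the whole tower.
If $k=2$, the dialogues are sent as they are.

Let $k\ge3$. The \emph{reserve} of a level on the edge $\{a,c\}$ consists of the
bits withheld by $a$ in the tower led by $c$, and those withheld by $c$ in the
tower led by $a$. Both cells know it once the level has been treated. By
Lemma~\ref{lleader}(e), in a level of $s$ samples every reserve has
$(2\delta/k+O(1/\lambda))s$ bits.

The dialogues of the first level have $\pl$ bits and are sent as they are. In
every later level, each bit of a dialogue between $a$ and $c$ is added to a fresh
bit of the \emph{previous} level's reserve on $\{a,c\}$ before it is broadcast.
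Headers are not encrypted. By Lemma~\ref{lleader}(d), this uses a fraction
$O(1/\lambda)$ of each reserve. The unused parts of the reserves are then
released by Lemma~\ref{ltree}. At the end, the reserves of the last level are
released in the same way.

\emph{Phase 3: backward decoding.} There is no further communication. Each cell
$j$ treats the levels from the last to the first. When it reaches a level, it
knows all the reserves of that level. For the last level, and for unused bits,
this follows from Lemma~\ref{ltree}. A used bit was added to a dialogue bit of
the next level. Cell $j$ has already recovered the data of that level, so it can
simulate the dialogues and subtract them. It can now apply
Lemma~\ref{lleader}(b) to the grids $d,d-1,\dots,1$ of each tower which it does
not lead. Hence every terminal recovers $X^n$. All steps are efficient.

\emph{Counting the bits.} Fix $j$. Up to $\pl$, the bits sent by terminals
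outside $C_j$ are of three kinds:
\begin{enumerate}
\item[(1)] those of Phase 1, as many as there are in the public parts of the
other cells;
\item[(2)] those of dialogues between two other cells, and those sent under
Lemma~\ref{ltree};
\item[(3)] dialogue bits addressed to $j$.
\end{enumerate}
Each encrypted bit of a dialogue between two other cells uses one reserve bit on
an edge not containing $j$. Lemma~\ref{ltree} accounts for the remaining reserve
bits on these edges. So, up to $\pl$, the bits of kind (2) are at most as many as
the bits withheld by the other cells in the towers not led by $j$. Kinds (1) and
(2) together are therefore at most as many as the parity bits given to $j$ in
Lemma~\ref{lleader}(a) and (b). Summing Lemma~\ref{lleader}(c) over the grids
proves \eqref{percell}.

Summing \eqref{percell} over $j$ counts every bit $k-1$ times. Since
$\sum_jh(X^n|Y_j^n)=(k-1)(h(X^n)-\Gamma)$, the last claim follows.
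\end{proof}

\begin{remark}
The bound \eqref{percell} is optimal up to its last term. In any protocol, fix
$Y_j^n$ and all random coins. The possible strings of bits sent from outside $C_j$
form a prefix-free set, and each of them determines the outputs in $C_j$. By
Kraft's inequality, the probability of decoding correctly after receiving at most
$h(X^n|Y_j^n)-t$ such bits is at most $2^{-t}$.
\end{remark}

\section{Application to Key Agreement}
Let $F$ be the whole public transcript. Each terminal $i$ outputs a string $K_i$
of $L$ bits, where $L$ is determined by $F$. We speak of an \emph{$\epsilon$-key}
if $(K_1,\dots,K_m,F)$ is within total variation distance $\epsilon$ of
$(K,\dots,K,F)$, where $K$ is uniform on $\{0,1\}^L$ given $F$. The next lemma is
the converse of \cite{TW1}. We include a proof since we allow $L$ to vary.

\begin{lemma}\label{lconv}
For any protocol with private randomness which produces an $\epsilon$-key, and
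any $t>0$,
\begin{align*}
\Pr[L\ge\Gamma+2t]\le\epsilon+k2^{-t}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\tilde P$ be the law of the run when the $Y_a^n$ are independent, with their
true marginals. The true law has density $2^{(k-1)\Gamma}$ with respect to
$\tilde P$. Choose one terminal in each cell. Under $\tilde P$, their keys are
independent given $F$, with laws $\tilde P_a(\cdot|F)$.

Let $\mathcal E$ be the event that these keys have a common value $K$, and that
$\tilde P_a(K|F)\le2^{t-L}$ for $a=2,\dots,k$. For each $a$, at most $2^{L-t}$
values violate this bound. Hence
$\Pr[\mathcal E^c]\le\epsilon+(k-1)2^{-t}$. Also
$\tilde P(\mathcal E|F)\le2^{(k-1)(t-L)}$, so that
\begin{align*}
\Pr[\mathcal E,\ \Gamma\le L-2t]\le
\tilde{\mathbb E}\big[1_{\mathcal E}2^{(k-1)(L-2t)}\big]\le2^{-t}.
\end{align*}
Adding the two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{tkey}
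For every generic finite source, all $n\ge2$ and all integers $\lambda\ge\log n$,
there is a protocol with $\pl$ rounds and $n\,\pl$ operations which produces a
$2^{-\lambda}$-key with
\begin{align*}
\Pr[L\ge\Gamma-\pl]\ge1-2^{-\lambda}.
\end{align*}
\end{theorem}
\begin{proof}
Run the protocol of Theorem~\ref{tmain}, and let $\mathcal G$ be the set of
realizations on which its conclusions hold. Terminal $1$ computes $\Gamma$ from
its estimate of $X^n$ and announces
\begin{align*}
L=\max\{0,\lfloor\Gamma\rfloor-\Delta-2\lambda\}.
\end{align*}
Here $\Delta=\pl$ is an integer such that, on $\mathcal G$, the transcript $F_0$
up to and including this announcement has at most $h(X^n)-\Gamma+\Delta$ bits.
Terminal $1$ then broadcasts a uniformly random binary Toeplitz matrix with $L$
rows. Each terminal applies it to the binary expansion of its estimate of $X^n$,
which takes quasi-linear time.

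Fix a value $f$ of $F_0$ with $L>0$. Every $x\in\mathcal G$ which leads to $f$
has $P(x)\le2^{-|f|-L-2\lambda}$. Toeplitz matrices form a universal hash family.
By the leftover hash lemma \cite{ILL}, these $x$ contribute at most
\begin{align*}
\frac12\Big(2^L\sum_xP(x)^2\Big)^{1/2}\le
2^{-\lambda-1}\big(2^{-|f|}\Pr[F_0=f]\big)^{1/2}
\end{align*}
to the total variation distance. Values of $f$ with $L=0$ contribute nothing. By
the Cauchy-Schwarz and Kraft inequalities, the sum over $f$ is at most
$2^{-\lambda-1}$. The complement of $\mathcal G$ adds at most $2^{-\lambda-1}$.
\end{proof}

The variable $\Gamma$ is a sum of $n$ bounded i.i.d.\ terms of mean $\gamma$. Let
$\mathsf V$ be their variance, and let $Q$ be the Gaussian tail function.

\begin{corollary}\label{cor}
There is an absolute constant $\mu$ such that, for every generic finite source,
the following are achieved with $O(n\log^\mu n)$ operations.
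\begin{enumerate}
\item[(a)] A $1/n$-key with $\mathbb{E}L\ge n\gamma-O(\log^\mu n)$. Thus the
average key rate is at least $\gamma-g$ with blocklength and complexity
$g^{-1}\mathrm{polylog}(1/g)$.
\item[(b)] For fixed $\epsilon\in(0,1)$ and $\gamma>0$, an $\epsilon$-key of
fixed length
\begin{align*}
n\gamma-\sqrt{n\mathsf V}\,Q^{-1}(\epsilon)-O(\log^\mu n).
\end{align*}
No $\epsilon$-key of fixed length is longer than
$n\gamma-\sqrt{n\mathsf V}\,Q^{-1}(\epsilon)+O(\log n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\lambda=\lceil\log n\rceil$ in Theorem~\ref{tkey}. Part (a) follows because
$|\Gamma|=O(n)$. For a fixed length $\ell$, the terminals keep the first $\ell$
bits if $L\ge\ell$, and output zeros otherwise. This gives an $\epsilon'$-key with
$\epsilon'\le\Pr[\Gamma<\ell+\pl]+2/n$. Conversely, Lemma~\ref{lconv} shows that
any $\epsilon$-key of length $\ell$ has
$\Pr[\Gamma\le\ell-2\log n]\le\epsilon+k/n$. If $\mathsf V>0$, both claims of (b)
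follow from the Berry-Esseen theorem. If $\mathsf V=0$, they follow from
$\Gamma=n\gamma$.
\end{proof}

\begin{remark}
For $\epsilon<\frac12$ and $\mathsf V>0$, part (b) shows that keys of fixed
length need blocklength $(1+o(1))\mathsf VQ^{-1}(\epsilon)^2/g^2$ to come within
$g$ of capacity. The protocol attains this blocklength, including the constant.
\end{remark}

\section{Conclusion and Future Work}
For generic finite sources and any fixed number of interacting users, restricting
the terminals to quasi-linear time costs only polylogarithmically many bits, both
in data exchange and in key agreement. The polynomial bounds of \cite{GX,LA} are
used only at polylogarithmic blocklength. They make the unpolarized part small
enough to be handled in dialogues between two cells, and withheld parities make
these dialogues useful to all other cells.

Sources with several optimal partitions are not covered. For them
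Lemma~\ref{lslack} fails, and we have only the first-order scheme of
Proposition~\ref{pfirst}. Our constant $a_S$ grows as a source approaches such a
tie. We have not bounded its dependence on $m$, nor tried to make $\mu$ small.
Helper terminals, an eavesdropper with side information and continuous alphabets
are also left open. Finally, the method relies on feedback, and it says nothing
about one-way codes with comparable redundancy.

\appendices
\section{Proof of Proposition \ref{ptwo}}
Write $P=P_{VW}$. Sums of bits are taken modulo $2$.

Suppose first that any two rows $P(v,\cdot)$ with intersecting supports are
proportional. Then the support of $P$ splits into product sets, with disjoint rows
and columns, on each of which $V$ and $W$ are independent. So each party knows the
other's posterior on every sample. The string $M$ of Lemma~\ref{lEM} depends on
the side information only through these posteriors. Hence the sender can transmit
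$M$ for $J'$, and each party can transmit $E$ and $M$ for its own data on $J$.
The proposition follows from \eqref{EM}.

We may therefore assume that there are letters $v_0\ne v_1$ and $w_0\ne w_1$ with
\begin{gather*}
P(v_0,w_0)P(v_1,w_0)>0,\\
p_0:=P(v_0,w_0)P(v_1,w_1)>p_1:=P(v_1,w_0)P(v_0,w_1).
\end{gather*}
This is the kind of condition under which a source yields oblivious transfer
\cite{Kilian}. We shall not need any security property, only correctness and a
count of the bits.

\subsection{Evaluating the Compressor}
A \emph{box} consists of bits $(\alpha,\sigma)$ held by the sender and
$(\beta,\tau)$ held by the receiver, with $\sigma+\tau=\alpha\beta$. We call
$\alpha$ and $\beta$ its \emph{masks}. If the sender holds a bit $x$ and the
receiver a bit $y$, they announce $x+\alpha$ and $y+\beta$. Then
\begin{align}\label{mult}
[x(y+\beta)+\sigma]+[(x+\alpha)\beta+\tau]=xy,
\end{align}
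and each party knows one of the two brackets.

As in \cite{GMW,Beaver}, the parties can thus evaluate a circuit while holding
each wire as a sum of two shares. Linear gates are free, an AND gate uses two
boxes, and the number of rounds is proportional to the depth. The following
observation is the reason for using this method.
\begin{quote}
$(*)$ A party which later learns all inputs of the circuit can compute the other
party's masks.
\end{quote}
Indeed, it then knows every wire and its own shares. So it knows the other
party's shares, and subtracts them from the announcements.

Consider Lemma~\ref{lEM} for $s'$ samples of a binary source, with a decoder which
has $E$. At an index $i\in\cI$, one party knows the bits and the other knows their
posteriors. They evaluate the circuit of Lemma~\ref{lint} and exchange their shares
of the length. The encoder then reveals its shares of the codeword. The fewer than
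$N$ untransformed bits are sent directly. This delivers $M$ with at most
\begin{align}\label{boxes}
2|\cI|(s'/N)\lambda^{\mu_0}\le s'/\lambda^6
\end{align}
boxes. To \emph{convey} a sequence is to send $E$ and then deliver $M$ in this way.
Either party can act as the encoder. We charge the two announcements in
\eqref{mult} to the box. Apart from them, and outside a rare event, conveying costs
the encoder at most $h(\text{sequence}\,|\,\text{side information})+\pl$ bits, and
the decoder $\pl$ bits.

\subsection{Noisy Boxes in the Source}
Take four samples $(\bar V,\bar W)$, arranged as two pairs numbered $0$ and $1$.
Let $T_1$ indicate that, for some bits $\sigma_0$ and $\sigma_1$, the sender sees
$(v_{\sigma_l},v_{\sigma_l+1})$ in pair $l$ for $l=0,1$. Let $T_2$ indicate that,
for some bits $\beta$ and $\tau$, the receiver sees $(w_\tau,w_{\tau+1})$ in pair
$\beta$ and $(w_0,w_0)$ in the other pair. Call the quadruple \emph{accepted} if
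$T_1=T_2=1$. This has a constant probability $\kappa>0$.

The outcome $(\sigma_0,\sigma_1,\beta,\tau)$ has probability
$P(v_0,w_0)P(v_1,w_0)\,p_{\tau+\sigma_\beta}$. Put $\alpha=\sigma_0+\sigma_1$ and
$\sigma=\sigma_0$. Then, given acceptance,
\begin{align*}
\sigma+\tau=\alpha\beta+e,
\end{align*}
where $e$ is Bernoulli with parameter $p=p_1/(p_0+p_1)<\frac12$. Each of the triples
$(\alpha,\beta,\sigma)$ and $(\alpha,\beta,\tau)$ is uniform and independent of $e$.

Let $T$ be the string consisting of $T_1$, $T_2$ and the binary expansions of
$\bar V$ and of $\bar W$, where both expansions are replaced by zeros if the
quadruple is accepted. Each bit of $T$ is a function of the earlier bits and of the
data of one party, its \emph{owner}. By the chain rule, the terms
$h(T_i|\bar W,T^{i-1})$ for the bits owned by the sender add up to
\begin{align}\label{price}
h(T|\bar W)=h(\bar V|\bar W)-(1+h(e))\,1\{\text{accepted}\}.
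\end{align}
The same identity holds with the two parties exchanged.

\subsection{One Stage}
A \emph{stage} takes $u\ge\lambda^2$ quadruples and a supply of boxes, and produces
new boxes. First, for each position $i$ of $T$ in turn, the owner conveys the $u$
bits $T_i$. The side information is the other party's quadruple and $T^{i-1}$. Both
parties now know all quadruples which are not accepted. Given the strings $T$, the
accepted quadruples are independent noisy boxes. By \eqref{price}, each of them has
$1+h(e)$ bits left to spend in each direction.

Choose an odd $r=O(\lambda)$ with $\exp(-2r(\frac12-p)^2)\le2^{-3\lambda}$. Divide the
accepted quadruples into groups of $r$, and exchange the fewer than $r$ remaining ones
uncompressed. Outside a rare event, each group has fewer than $r/2$ errors. Denote the
members of a group by $(\alpha_i,\sigma_i,\beta_i,\tau_i,e_i)$, $1\le i\le r$. The
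following steps are run on all groups in parallel.
\begin{enumerate}
\item For $i=2,\dots,r$, apply \eqref{mult} to $x=\alpha_1$ and $y=\beta_1$ with the
$i$th noisy box. This costs $r-1$ bits in each direction, and gives shares with
$\sigma_i'+\tau_i'=\alpha_1\beta_1+e_i$. Put $\sigma_1'=\sigma_1$ and
$\tau_1'=\tau_1$. The vector $(\tau_i')$ is independent of $(e_i)$.
\item For $i=2,\dots,r$ in turn, the sender conveys
$\sigma_i'+\sigma_1'=(\tau_i'+\tau_1')+(e_i+e_1)$. The side information is
$\tau_i'+\tau_1'$ and the number of ones among the earlier sums $e_l+e_1$. This
number is a sufficient statistic of those sums for $e_i+e_1$. So the cost per group
is $h(e_2+e_1,\dots,e_r+e_1)\le\sum_ih(e_i)$.
\item The majority of the $r$ bits $e_i+e_1$ is $e_1$, so the receiver knows all the
$e_i$. It conveys them without side information, at a cost of $\sum_ih(e_i)$ per
group.
\item The pairs $(\alpha_1,\sigma_1)$ and $(\beta_1,\tau_1+e_1)$ form a new box. It
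will cost one bit in each direction: either it is used in \eqref{mult}, or its masks
are announced at the end of the protocol.
\end{enumerate}
A group thus costs at most $\sum_i(1+h(e_i))$ bits in each direction. By
\eqref{price}, the stage, together with the later use of its boxes, costs the sender
at most $h(V|W)+\pl$ bits and the receiver at most $h(W|V)+\pl$ bits, where $h$ is
summed over the samples of the stage.

If the receiver learns the mask $\alpha_1$, it obtains every $\alpha_i$ from the
announcements of step 1, and then $\sigma_i=\tau_i+\alpha_i\beta_i+e_i$. The same
applies to the sender and $\beta_1$. So a party which learns the masks of the new
boxes knows all samples of the stage.

By the Chernoff bound, at least $\kappa u/2$ quadruples are accepted outside a rare
event. The stage then produces at least $u/\lambda^2$ boxes. It conveys $O(\lambda)$
sequences of length at most $u$, so by \eqref{boxes} it consumes $O(u/\lambda^5)$
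boxes.

\subsection{Chaining the Stages}
Let $J$ contain $u^*$ complete quadruples. The at most three other samples of $J$ are
exchanged uncompressed. If $u^*<\lambda^2$, then $s=O(\lambda^4)$, and $V^s$ and $W_J$
can be sent uncompressed.

Otherwise, cut the sequence of quadruples at those points $\lfloor u^*/2^t\rfloor$,
$t\ge1$, which are at least $\lambda^2$. This gives $O(\lambda)$ stages, each with at
least $\lambda^2$ quadruples. The first has fewer than $2\lambda^2$, each is at most
three times as large as the previous one, and the last has at least
$u^*/2\ge s/(10\lambda^2)$.

In the first stage all sequences are sent uncompressed, at a cost of $\pl$ bits. Each
later stage uses the boxes of the previous one, which suffice by the counts above. The
last stage produces at least $s/(10\lambda^4)$ boxes. By \eqref{boxes}, these suffice to
deliver $M(V_{J'},W_{J'})$, one binary digit of $V$ at a time. Adding the costs of the
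stages to \eqref{EM} gives the bounds on the communication in (a) and (b).

Finally, consider a party which knows $(V_{J'},W_{J'})$. By $(*)$ it obtains the masks
of the boxes produced in the last stage, and hence the samples of that stage. These
determine the inputs of all circuits evaluated in that stage, and hence the masks of the
boxes produced in the previous stage. Continuing backwards, it recovers $(V_J,W_J)$. The
receiver can do this at once, and the sender can do it when it is given $W_{J'}$.
\hfill$\square$

\end{document}
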